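# The Distance from the Average Reward to the Optimal Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Weaver and Tao showed that the constant reward baseline which minimizes the variance of the GPOMDP gradient estimate tends to the average reward as discounting is removed and the run grows long. We determine the worst-case error of this approximation, up to universal constants, for every discount factor and run length. For long runs and mild discounting it has order $\sqrt{\Lambda\tau}/H$, where $\tau$ is the mixing time, $\Lambda$ is one plus the span of the differential value function, and $H$ is the effective horizon. We also determine the worst-case excess variance of the average reward over the best baseline that may depend on the current state and the previous $m$ steps. For a fixed system with nonzero gradient, the average reward is asymptotically optimal in this larger class if and only if $m=o(H)$, and we compute the limiting fraction of the variance that a longer memory removes. A modified algorithm obtains part of this gain without a critic.

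## 1 INTRODUCTION

Policy-gradient methods estimate the gradient of expected reward from simulated experience. REINFORCE (Williams, 1992) does this for immediate and episodic rewards. GPOMDP (Baxter and Bartlett, 2001) does it along a single path of a partially observable system, using a discount factor $\gamma$. Its bias vanishes as $\gamma\to1$, but its variance grows, and the usual remedy is to subtract a *baseline* from the rewards.

The average reward $\bar r$ was proposed as a baseline in (Sutton, 1984), and shown to be suboptimal for two-armed bandits in (Dayan, 1990). The main theorem of (Weaver and Tao, 2001) reconciles these views: the best constant baseline $b^*$ for a run of length $t$ satisfies
$$\lim_{t\to\infty}\lim_{\gamma\to1}b^*=\bar r .$$
The theorem gives no rate, and it compares $\bar r$ only with other constants. The argument printed there treats a single term of the estimate, and refers to a separate report for the covariances between terms.

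Later work has considered richer baselines. (Greensmith et al., 2004) bound the variance of GPOMDP through the variance of a single term. They find the constant and state-dependent baselines which minimize the latter, and show that average centering is suboptimal at a fixed discount. (Keane and Gao, 2022) express the optimal baseline for the whole estimate, given any part of the history, as a ratio of conditional expectations. Their formula identifies the optimum without bounding its distance from $\bar r$. (Li et al., 2026) handle the covariances through an approximation.

For undiscounted likelihood-ratio estimates, (Glynn and Olvera-Cravioto, 2019) identify the steady-state mean as the asymptotically optimal control-variate coefficient and compute limiting covariances; see also (Wang and Plecháč, 2019). (Tucker et al., 2018) emphasize the variance caused by future randomness. (Cheng et al., 2019; Huang and Jiang, 2020; Zhao et al., 2026) exploit dependence across time with action-dependent control variates, which lie outside the class studied here.

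We strengthen the theorem of Weaver and Tao in two ways. First, we replace the limit by matching upper and lower bounds at every $t$ and $\gamma$, with all covariances included. The constants do not depend on the number of states, actions or parameters, or on a bound for the scores. Second, we compare $\bar r$ with every history-dependent baseline, and find how much memory is needed to beat it at leading order.

## 2 BACKGROUND

### 2.1 THE DELAYED REWARD PROBLEM

A *system* is a finite Markov decision process with a differentiable policy $\mu(a|x,\theta)$, at a fixed $\theta$. Partial observability is covered by including the current observation in the state and letting $\mu$ read only that component. The states and actions are $X_1,A_1,X_2,\dots$. The reward $R_s\in[0,1]$ is a function of $(X_s,A_s,X_{s+1})$. The state chain has transition matrix $P$, and we assume that it converges from every start to a unique steady state $\pi$, with average reward $\bar r$.

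Let $\mathcal F_s=\sigma(X_1,A_1,\dots,X_s)$. The score $\zeta_s=\nabla\log\mu(A_s|X_s,\theta)$ satisfies $\mathbf E[\zeta_s|\mathcal F_s]=0$. For random vectors we write $\|U\|^2=\mathbf E|U|^2$ and $\mathrm{Var}[U]=\|U-\mathbf EU\|^2$. Put
$$\Phi=\mathbf E_\pi[\zeta\zeta^\top],\qquad F=\operatorname{tr}\Phi,\qquad \mathcal I=\sum_{s=1}^t\|\zeta_s\|^2 .$$
We assume $F>0$. In the steady state, $\mathcal I=tF$. For $\gamma\in[0,1]$ the eligibility trace is $Z_s=\sum_{i\le s}\gamma^{s-i}\zeta_i$, with $0^0=1$.

### 2.2 BASELINES WITH MEMORY

For $0\le m\le\infty$, let $W_s=(X_{s-m},A_{s-m},\dots,X_s)$, truncated at time 1. A *baseline with memory $m$* is a sequence $b=(b_s)$ in which $b_s$ is any real function of $W_s$. The function may depend on $s$, $t$, $\gamma$ and the system. The gradient estimate is
$$G_t(b)=\frac1t\sum_{s=1}^t\zeta_s\sum_{i=s}^t\gamma^{i-s}(R_i-b_s). \tag{1}$$
Its mean does not depend on $b$. For constant $b$ it equals $\frac1t\sum_s(R_s-b)Z_s$, the estimate of Weaver and Tao. Memory $0$ already includes the value function and every other state-dependent baseline.

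Let $b^*$ be the constant which minimizes $\mathrm{Var}[G_t(b)]$. The excess variance of the average reward is
$$\Delta_m=\mathrm{Var}[G_t(\bar r)]-\min_{b\text{ with memory }m}\mathrm{Var}[G_t(b)].$$

### 2.3 TIME SCALES

Let $w_s=\sum_{k=0}^{t-s}\gamma^k$. The *effective horizon* is $H=w_1$. Since $\gamma^k$ is nonincreasing and $(1-\gamma)H+\gamma^t=1$,
$$H\le t,\qquad 1-\gamma\le\frac1H\le1-\gamma+\frac1t,\qquad w_s\ge\frac{t-s+1}{t}H,\qquad\sum_sw_s^2\ge\frac{tH^2}3. \tag{2}$$

Let $\delta(n)$ be the largest total variation distance between two rows of $P^n$. The *mixing time* is $\tau=\min\{n\ge1:\delta(n)\le1/4\}$. By submultiplicativity, $\delta(n)\le4^{-\lfloor n/\tau\rfloor}$.

Let $V_s=R_s-\bar r$ and $v(x)=\mathbf E[V_s|X_s=x]$. The differential value function is $h=\sum_{k\ge0}P^kv$. Write $\operatorname{sp}(h)=\max h-\min h$, and define
$$\Lambda=1+\operatorname{sp}(h)\le1+\sum_{k\ge0}\delta(k)\le1+\tfrac43\tau .$$
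It can be much smaller than $\tau$. Our bounds use the truncated scales
$$K=\min(\Lambda,H),\qquad T=\min(\tau,t),\qquad M=\min(m,H).$$
Note that $K\le1+\frac43T\le\frac73T$.

## 3 THE OPTIMAL BASELINE

**Theorem 1.** *Let $t\ge1$, $\gamma\in[0,1]$ and $0\le m\le\infty$.*

*(a) For every system and every initial distribution,*
$$\Delta_m\le576\,K(T+M)\,\frac{\mathcal I}{t^2}.$$

*(b) For every system started in its steady state,*
$$|b^*-\bar r|\le42\,\frac{\sqrt{KT}}{H}\le42\sqrt{\Lambda\tau}\,\Big(1-\gamma+\frac1t\Big).$$
*The same holds from any initial distribution once $t\ge t_0$, where $t_0$ depends only on the system.*

*(c) There is a universal $c>0$ with the following property. Given an integer $\tau_0\ge1$ and a real $\Lambda_0\in[1,3\tau_0]$, put $K_0=\min(\Lambda_0,H)$ and $T_0=\min(\tau_0,t)$. Then each of*
$$\Delta_m\ge c\,K_0(T_0+M)\frac{\mathcal I}{t^2},\qquad b^*-\bar r\ge c\,\frac{\sqrt{K_0T_0}}H$$
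*holds for some system, started in its steady state, with $\Lambda\le\Lambda_0$ and $\tau\le\tau_0$.*

Part (b) contains the theorem of Weaver and Tao, with the limits taken in either order or jointly. Parts (b) and (c) show that, for long runs, $b^*$ is uniformly close to $\bar r$ exactly when the horizon is large compared with the geometric mean $\sqrt{\Lambda\tau}$.

This scale comes from the covariances. The best constant for the $s$th term of (1) alone lies in $[0,1]$ and is within $\Lambda/w_s$ of $\bar r$. In contrast, (c) shows that $b^*$ can lie arbitrarily far outside the range of the rewards.

For a fixed system we can also identify the leading constant. Let $\bar D_s=V_s+h(X_{s+1})-h(X_s)$, and define
$$d(x)=\mathbf E[\bar D_s^2|X_s=x],\qquad g(x)=\mathbf E[\bar D_s\zeta_s|X_s=x],\qquad f(x)=\mathbf E[|\zeta_s|^2|X_s=x].$$
Then $\sigma^2=\pi(d)$ is the asymptotic variance of the rewards. The policy-gradient theorem (Sutton et al., 2000) states that $\nabla\bar r=\pi(g)$. For $\sigma>0$, and with $0/0=0$ in the first sum, put
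$$\kappa=\frac1{\sigma^2F}\sum_x\pi(x)\frac{g(x)^\top\Phi g(x)}{f(x)},\qquad\Omega_m=\sum_{k=1}^{\min(m,t-1)}(t-k)\gamma^{2k}.$$

**Theorem 2.** *Fix a system with $\sigma>0$. Then $0\le\kappa\le1$, and as $H\to\infty$,*
$$\frac{\Delta_m}{\mathrm{Var}[G_t(\bar r)]}=\kappa\,\frac{\Omega_m}{\Omega_\infty}+O(H^{-1/2}),$$
*uniformly in $t$, $\gamma$, $m$ and the initial distribution. This ratio tends to zero if $m/H\to0$. If $\nabla\bar r\ne0$, then $\kappa>0$, and the ratio tends to zero only if $m/H\to0$.*

When $t\to\infty$ with $\gamma<1$, the factor $\Omega_m/\Omega_\infty$ becomes $1-\gamma^{2m}$.

The rest of this section proves Theorem 1(a,b) and Theorem 2. Part (c) is proved in section 5.

### 3.1 PROOF OF THE UPPER BOUNDS

Let $N=tG_t(\bar r)$. Let $\mathcal B_m$ be the linear space of sums $\sum_s\beta_s\zeta_s$, with $\beta_s$ a real function of $W_s$. Let $\Pi_m$ be the orthogonal projection onto it in $L^2$. The elements of $\mathcal B_m$ have mean zero, and $tG_t(b)=N-\sum_sw_s(b_s-\bar r)\zeta_s$. Hence
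$$t^2\Delta_m=\|\Pi_mN\|^2=\|\Pi_m(N-\mathbf EN)\|^2. \tag{3}$$
This is the optimality condition of (Keane and Gao, 2022) in geometric form. Our task is to bound the projection.

#### 3.1.1 Splitting the Estimate

We use a discounted form of the standard Poisson-equation martingale, which also appears in (Glynn and Olvera-Cravioto, 2019). Define
$$J_s=\sum_{k=0}^{t-s}\gamma^kP^kv(X_s),\qquad J_{t+1}=0,\qquad Q_s=V_s+\gamma J_{s+1},\qquad D_s=Q_s-J_s .$$
Then $\mathbf E[Q_s|\mathcal F_s]=J_s$, so the $D_s$ are martingale differences.

Each partial sum $\sum_{k<n}P^kv=h-P^nh$ is bounded by $\operatorname{sp}(h)$, and $J_s$ is a convex combination of these sums. Thus $|Q_s|\le\Lambda$. Also $|Q_s|\le w_s\le H$. It follows that $|Q_s|\le K$ and $|J_s|\le K$.

Telescoping gives $\sum_{i=s}^t\gamma^{i-s}V_i=J_s+\sum_{i=s}^t\gamma^{i-s}D_i$. With $Y_s=\gamma Z_{s-1}=\sum_{i<s}\gamma^{s-i}\zeta_i$, we obtain
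$$N=N_1+N_2,\qquad N_1=\sum_sQ_s\zeta_s,\qquad N_2=\sum_sD_sY_s. \tag{4}$$

Cut $\{1,\dots,t\}$ into consecutive blocks $B_1,B_2,\dots$ of length $T$, the last possibly shorter. If there is more than one block, then $T=\tau$. Let $\mathcal I_p=\sum_{s\in B_p}\|\zeta_s\|^2$.

#### 3.1.2 Two Inequalities

The first lemma is the classical comparison of maximal correlation with Dobrushin's coefficient; see (Cohen et al., 1993).

**Lemma 1.** *Let $i\le j$. If $U$ is $\mathcal F_i$-measurable and $U'$ is a function of $(X_j,A_j,X_{j+1},\dots)$, then*
$$\big|\mathbf E[(U-\mathbf EU)\cdot(U'-\mathbf EU')]\big|\le2^{-\lfloor(j-i)/\tau\rfloor}\|U\|\,\|U'\|.$$

*Proof.* View $\mathcal P=P^{j-i}$ as an operator from $L^2$ of the law of $X_j$ to $L^2$ of the law of $X_i$. Its adjoint is a Markov kernel. Taking spans over the supports, we have $\operatorname{sp}(\mathcal P\mathcal P^*\varphi)\le\delta(j-i)\operatorname{sp}(\varphi)$. Every nonconstant eigenfunction of the self-adjoint operator $\mathcal P\mathcal P^*$ therefore has eigenvalue at most $\delta(j-i)$. So $\mathcal P$ has norm at most $\sqrt{\delta(j-i)}$ on centered functions. Apply this to the coordinates of $\mathbf E[U'|X_j]-\mathbf EU'$, and use the Markov property and Cauchy–Schwarz. ∎

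A single $D_s^2$ can have order $K^2$. The second lemma shows that over a block it costs only order $K$ per step, even against random weights. Its last step is the Carleson embedding argument from martingale theory; see (Garsia, 1973).

**Lemma 2.** *If each $U_s$ is $\mathcal F_s$-measurable, then for every block $B$,*
$$\mathbf E\sum_{s\in B}D_s^2|U_s|^2\le4KT\;\mathbf E\max_{s\in B}|U_s|^2 .$$

*Proof.* We have $\mathbf E[D_s^2|\mathcal F_s]=\mathbf E[Q_s^2|\mathcal F_s]-J_s^2$, and
$$Q_s^2-J_{s+1}^2\le Q_s^2-\gamma^2J_{s+1}^2=V_s(Q_s+\gamma J_{s+1})\le2K .$$
Summing from any $a\in B$ to the end of $B$ gives
$$\mathbf E\Big[\sum_{s\in B,\,s\ge a}D_s^2\,\Big|\,\mathcal F_a\Big]\le K^2+2K(T-1)\le4KT. \tag{5}$$
Let $U_s^*=\max\{|U_i|^2:i\in B,\ i\le s\}$, with $U_s^*=0$ before $B$ begins. Then
$$\sum_{s\in B}D_s^2|U_s|^2\le\sum_{a\in B}(U_a^*-U_{a-1}^*)\sum_{s\in B,\,s\ge a}D_s^2 .$$
Each increment $U_a^*-U_{a-1}^*$ is nonnegative and $\mathcal F_a$-measurable. Take expectations and apply (5). ∎

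#### 3.1.3 The Variance of $N_1$

Let $g_s=\mathbf E[Q_s\zeta_s|\mathcal F_s]=\mathbf E[D_s\zeta_s|\mathcal F_s]$, which is a function of $X_s$. The martingale $\sum_s(Q_s\zeta_s-g_s)$ has squared norm at most $K^2\mathcal I\le\frac73KT\mathcal I$.

For the remainder, let $\Gamma_p=\sum_{s\in B_p}g_s$ and $U_s=\mathbf E[\Gamma_p|\mathcal F_s]$. By Cauchy–Schwarz, Lemma 2 and Doob's maximal inequality,
$$\|\Gamma_p\|^2=\sum_{s\in B_p}\mathbf E[U_s\cdot g_s]=\sum_{s\in B_p}\mathbf E[D_sU_s\cdot\zeta_s]\le\big(16KT\|\Gamma_p\|^2\big)^{1/2}\,\mathcal I_p^{1/2}.$$
Thus $\|\Gamma_p\|^2\le16KT\mathcal I_p$.

By Lemma 1, the covariance of $\Gamma_p$ and $\Gamma_{p+l}$ is at most $2^{-(l-1)}\|\Gamma_p\|\|\Gamma_{p+l}\|$ for $l\ge1$. Hence $\mathrm{Var}[\sum_p\Gamma_p]\le5\sum_p\|\Gamma_p\|^2\le80KT\mathcal I$. Since $\sqrt{7/3}+\sqrt{80}<11$,
$$\|N_1-\mathbf EN_1\|\le11\sqrt{KT\mathcal I}. \tag{6}$$

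#### 3.1.4 The Projection of $N_2$

Let $s$ lie in the block which starts at time $a$. Put $e=\max(1,a-m)$ and $\hat Y_s=\mathbf E[Y_s|X_e,A_e,\dots,X_s]$. The conditioning includes $W_s$. For $S=\sum_s\beta_s\zeta_s\in\mathcal B_m$, orthogonality of martingale differences gives
$$\mathbf E[N_2\cdot S]=\sum_s\mathbf E[\beta_sg_s\cdot Y_s]=\sum_s\mathbf E[\beta_sg_s\cdot\hat Y_s]=\sum_s\mathbf E[D_s\hat Y_s\cdot\beta_s\zeta_s].$$
Since $\|S\|^2=\sum_s\|\beta_s\zeta_s\|^2$, Cauchy–Schwarz and Lemma 2 yield
$$\|\Pi_mN_2\|^2\le\sum_s\mathbf E[D_s^2|\hat Y_s|^2]\le4KT\sum_p\mathbf E\max_{s\in B_p}|\hat Y_s|^2. \tag{7}$$

Write $u_e=\mathbf E[Y_e|X_e]$. By the Markov property,
$$\hat Y_s=\gamma^{s-e}u_e+\sum_{i=e}^{s-1}\gamma^{s-i}\zeta_i=\gamma^{s-a}\hat Y_a+\sum_{i=a}^{s-1}\gamma^{s-i}\zeta_i .$$
Summation by parts bounds the norm of the last sum by $2\max_{j\in B_p}|\zeta_a+\dots+\zeta_j|$. Doob's inequality and orthogonality then give
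$$\Big\|\max_{s\in B_p}|\hat Y_s|\Big\|\le\|\hat Y_a\|+4\mathcal I_p^{1/2},\qquad\|\hat Y_a\|^2\le\|u_e\|^2+\sum_{k=1}^{a-e}\gamma^{2k}\|\zeta_{a-k}\|^2. \tag{8}$$

We now add the second inequality over blocks. In its last term, a given $\|\zeta_i\|^2$ receives the sum of $\gamma^{2k}$ over a progression of step $T$ inside $[1,\min(m,t-1)]$. Each term after the first is at most the average of the $T$ values of $\gamma^{2k}$ ending there. The sum is therefore at most $1+M/T$.

It remains to bound $u_e$. We have $u_1=0$. If $e>1$, then $T=\tau$. Split $Y_e$ into pieces with indices $e-(l+1)T\le i<e-lT$, for $l\ge0$. Let $\mathcal I_{e,l}$ be the sum of $\|\zeta_i\|^2$ over the positive indices in piece $l$. That piece is centered and $\mathcal F_{e-lT}$-measurable. By Lemma 1, its conditional expectation given $X_e$ has norm at most $2^{-l}\mathcal I_{e,l}^{1/2}$. Hence
$$\|u_e\|^2\le2\sum_{l\ge0}2^{-l}\mathcal I_{e,l}. \tag{9}$$
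The values $e>1$ from different blocks are at least $T$ apart. For fixed $l$ their index ranges are disjoint, so the $\|u_e\|^2$ add up to at most $4\mathcal I$.

Thus the $\|\hat Y_a\|^2$ add up to at most $(5+M/T)\mathcal I$. By (7), (8) and Minkowski's inequality,
$$\|\Pi_mN_2\|\le2\sqrt{KT\mathcal I}\,\big(\sqrt{5+M/T}+4\big)\le13\sqrt{K(T+M)\mathcal I}.$$
Adding (6) gives $\|\Pi_mN\|\le24\sqrt{K(T+M)\mathcal I}$. By (3), this is part (a).

#### 3.1.5 Constant Baselines

For constant $b$, the variance of $tG_t(b)$ is a quadratic with leading coefficient $\sum_sw_s^2\|\zeta_s\|^2$. Constants have memory 0, so
$$(b^*-\bar r)^2\sum_sw_s^2\|\zeta_s\|^2\le t^2\Delta_0\le576KT\mathcal I. \tag{10}$$
In the steady state, (2) gives $|b^*-\bar r|\le24\sqrt3\,\sqrt{KT}/H$.

From any other start, $\sum_{s\ge1}\big|\|\zeta_s\|^2-F\big|\le C$ for some $C$ depending only on the system. Therefore $\mathcal I\le tF+C$ and $\sum_sw_s^2\|\zeta_s\|^2\ge H^2(tF/3-C)$. Since $24\sqrt3<42$, part (b) follows for all large $t$, uniformly in $\gamma$. ∎

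### 3.2 PROOF OF THEOREM 2

In this subsection the constants in $O(\cdot)$ depend only on the system. Let $q=4^{-1/\tau}$, and let
$$Y_s^m=\sum_{k=1}^{\min(m,s-1)}\gamma^k\zeta_{s-k},\qquad\text{so that }Y_s^\infty=Y_s .$$

**Lemma 3.** *For a fixed function $\Psi$ from states to symmetric matrices,*
$$\sum_{s=1}^t\mathbf E\big[(Y_s^m)^\top\Psi(X_s)Y_s^m\big]=\operatorname{tr}(\pi(\Psi)\Phi)\,\Omega_m+O(t),$$
*where the constant may also depend on $\Psi$.*

*Proof.* For $i<s$, geometric convergence to $\pi$ gives
$$\mathbf E[\zeta_i^\top\Psi(X_s)\zeta_i]=\operatorname{tr}(\pi(\Psi)\Phi)+O(q^{s-i}+q^i).$$
Now let $i<j<s$. Because $\zeta_j$ is conditionally centered, $\mathbf E[\Psi(X_s)\zeta_j|\mathcal F_j]$ is a function of $X_j$ of size $O(q^{s-j})$. Its conditional expectation given $\mathcal F_{i+1}$ differs from a constant by $O(q^{s-i})$. Since $\zeta_i$ is centered, $\mathbf E[\zeta_i^\top\Psi(X_s)\zeta_j]=O(q^{s-i})$. For each $s$, all these errors add up to $O(1)$. ∎

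#### 3.2.1 The Leading Term

From the definitions, $J_s-h(X_s)=O(1-\gamma+q^{t-s})$, and so
$$D_s-\bar D_s=O(1-\gamma+q^{t-s}). \tag{11}$$
Both sequences are martingale differences, and $\|Y_s\|^2=O(H)$. Put $\bar N=\sum_s\bar D_sY_s$. By (2),
$$\|N_2-\bar N\|^2=O\big(Ht(1-\gamma)^2+H\big)=O(t).$$
Together with (6), this gives
$$\|N-\mathbf EN-\bar N\|=O(\sqrt t). \tag{12}$$
Lemma 3 with $\Psi=d\cdot\mathrm{Id}$ gives $\|\bar N\|^2=\sigma^2F\Omega_\infty+O(t)$, which is $O(tH)$. Hence
$$t^2\,\mathrm{Var}[G_t(\bar r)]=\sigma^2F\,\Omega_\infty+O(t\sqrt H). \tag{13}$$
At $\gamma=1$ this agrees with the limiting covariance $\sigma^2\Phi/2$ of (Glynn and Olvera-Cravioto, 2019).

#### 3.2.2 The Removable Part

Taking inner products with elements of $\mathcal B_m$ shows that
$$\Pi_m\bar N=\sum_s\frac{g(X_s)\cdot\mathbf E[Y_s|W_s]}{f(X_s)}\,\zeta_s .$$
Here $\mathbf E[Y_s|W_s]=Y_s^m+\gamma^mu_{s-m}$, where the last term is absent if $s\le m$. The argument for (9), with pieces of length $\tau$, gives $\|u_{s-m}\|=O(1)$. Dropping these terms therefore changes $\Pi_m\bar N$ by $O(\sqrt t)$ in norm.

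Lemma 3 with $\Psi=gg^\top/f$ shows that the remaining sum has squared norm $\kappa\sigma^2F\Omega_m+O(t)$. By (3) and (12),
$$t^2\Delta_m=\kappa\sigma^2F\,\Omega_m+O(t\sqrt H). \tag{14}$$

Clearly $\Omega_m\le tM$. If $H\ge8$, there are at least $M/8$ integers $1\le k\le\min(m,H/4)$. Each has $t-k\ge3t/4$ and $\gamma^{2k}\ge1-2k/H\ge1/2$. So $\Omega_m\ge3tM/64$. Dividing (14) by (13) now gives the stated formula. It also follows that $\Omega_m/\Omega_\infty$ is within constant factors of $\min(m/H,1)$.

Finally, $g^\top\Phi g\le F|g|^2\le Fdf$, so $\kappa\le1$. By Cauchy–Schwarz,
$$\kappa\ge\kappa_0:=\frac{\nabla\bar r^\top\Phi\,\nabla\bar r}{\sigma^2F^2}. \tag{15}$$
If $\kappa_0=0$, then $\nabla\bar r\cdot\zeta=0$ almost surely in the steady state, and so $|\nabla\bar r|^2=\mathbf E_\pi[\bar D\,\nabla\bar r\cdot\zeta]=0$. Thus $\nabla\bar r\neq0$ implies $\kappa\ge\kappa_0>0$. ∎

## 4 ALGORITHMS

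By Theorem 1(a) and (13), a state-dependent baseline removes only a fraction $O(1/H)$ of the variance left by $\bar r$. Section 3.2.2 shows that a leading-order gain comes from a term linear in the eligibility trace, with coefficient $g(X_s)/f(X_s)$.

That coefficient depends on a state which may be hidden. We replace it by the ratio of averages $\nabla\bar r/F$, which can be estimated online. Figure 1 adds this term to the GARB algorithm of (Weaver and Tao, 2001), whose own output is $S/t$.

> Initialize the scalar $B$ and the vectors $Z,S,C$ to zero, and set $L:=1$.
>
> 1. For $s$ from 1 to $t$, act according to $\mu$, obtain $\zeta_s$ and $R_s$, and update in this order:
>    - $C:=C+(\gamma\,S\cdot Z/L)\,\zeta_s$
>    - $B:=B+(R_s-B)/s$
>    - $Z:=\gamma Z+\zeta_s$
>    - $S:=S+(R_s-B)Z$
>    - $L:=L+|\zeta_s|^2$
> 2. Return $(S-C)/t$.

Figure 1: GARB with a trace-dependent baseline. The cost per step is linear in the number of parameters.

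Write $B_s,S_s,C_s,L_s$ for the values after step $s$.

**Corollary 1.** *Fix a system with $\sigma>0$. The estimate of Figure 1 has the same mean as GARB at every $t$. As $\gamma\to1$ from below,*
$$\limsup_{t\to\infty}\left|\frac{\mathrm{Var}[S_t-C_t]}{\mathrm{Var}[S_t]}-(1-\kappa_0)\right|=O(\sqrt{1-\gamma}).$$

*Proof.* The means agree because $C_t$ is a martingale. Fix $\gamma<1$, so that $|Y_s|=O(1/(1-\gamma))$.

We first compare $S_t$ with $N$. Let $\epsilon_s=B_s-\bar r$. Then $|\epsilon_s-\epsilon_{s-1}|\le1/s$. Also $\|\epsilon_s\|^2=O(1/s)$, because $\sum_{i\le s}V_i=\sum_{i\le s}\bar D_i+O(1)$. Using $(1-\gamma)Z_s=\zeta_s+Y_s-Y_{s+1}$ and summing by parts,
$$(1-\gamma)(N-S_t)=\sum_s\epsilon_{s-1}\zeta_s+O\Big(\frac{1+\log t}{1-\gamma}\Big).$$
The sum is a martingale of squared norm $O(1+\log t)$. Hence $\|N-S_t\|=o(\sqrt t)$.

Next let $\eta_t=S_t/L_t$. For fixed $\gamma$ this is uniformly bounded, because $|S_t|\le\sum_{s\le t}|\zeta_s|/(1-\gamma)$ and $|\zeta_s|$ takes finitely many values. By (11),
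$$\frac{\mathbf EN}t=\frac1t\sum_s\mathbf E[D_s\zeta_s]=\nabla\bar r+O(1-\gamma+1/t).$$
Moreover, $\mathrm{Var}[N/t]\to0$ by (13), and $L_t/t\to F$ almost surely. Bounded convergence gives $\limsup_t\|\eta_t-\nabla\bar r/F\|=O(1-\gamma)$.

Put $\bar C=\sum_s(\nabla\bar r\cdot Y_s)\zeta_s/F$. Since $C_t=\sum_s(\eta_{s-1}\cdot Y_s)\zeta_s$, the bound on $|Y_s|$ gives $\|C_t-\bar C\|^2=O(t)$ for large $t$, with a constant independent of $\gamma$. By (12), the centered versions of $S_t$ and $S_t-C_t$ are then within $O(\sqrt t)$ in norm of $\bar N$ and $\bar N-\bar C$, respectively.

Apply Lemma 3 with
$$\Psi=d\cdot\mathrm{Id}-\frac{g\,\nabla\bar r^\top+\nabla\bar r\,g^\top}F+\frac{f\,\nabla\bar r\,\nabla\bar r^\top}{F^2},\qquad\pi(\Psi)=\sigma^2\,\mathrm{Id}-\frac{\nabla\bar r\,\nabla\bar r^\top}F .$$
It gives $\|\bar N-\bar C\|^2=(1-\kappa_0)\sigma^2F\Omega_\infty+O(t)$. Divide by $\|\bar N\|^2$, which has order $tH$, and use $H\to1/(1-\gamma)$. ∎

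For a two-armed bandit with unequal deterministic rewards and a one-parameter logistic policy, $\bar D_s$ is a multiple of $\zeta_s$. Then $\kappa_0=\kappa=1$, and the whole leading term is removed. With many parameters, $\kappa_0$ may be small.

## 5 EXAMPLES

This section proves Theorem 1(c). The symbols $c_1,c_2,\dots$ denote positive universal constants.

### 5.1 THE RESETTING DIAL

A *dial of length $n$* is an angle $\Theta_s$, modulo $2\pi$, driven by independent fair signs $\alpha_s$:
$$\Theta_{s+1}=\xi_s\Theta_s+\omega\alpha_s,\qquad\omega=\frac{\pi}{2\lceil\sqrt n\rceil}.$$
In this subsection $\pi$ is the usual constant. The variables $\xi_s$ are independent of each other and of the signs. Each equals 0 (a reset) with probability $1/n$, and 1 otherwise. The states are the finitely many multiples of $\omega$, and the output is $\psi_s=\sin\Theta_{s+1}$.

In the steady state, $\Theta_{s+1}$ is $\omega$ times the sum of the last $\ell$ signs, where $\ell\ge1$ has probability $\frac1n(1-\frac1n)^{\ell-1}$. Thus $\mathbf E\psi_s=0$. Given $\ell$, the mean of $\psi_s\alpha_{s-k}$ is $\sin\omega\cos^{\ell-1}\omega$ if $\ell>k$, and zero otherwise. With $\lambda=(1-\frac1n)\cos\omega$, this gives
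$$\chi_k:=\mathbf E[\psi_s\alpha_{s-k}]=\frac{\lambda^k\sin\omega}{n(1-\lambda)}\ge0 .$$
Now $\sin\omega\ge1/(2\sqrt n)$ and $1-\lambda\le1/n+\omega^2/2\le3/n$. For $0\le k\le n/6$ we therefore have $\lambda^k\ge1/2$ and $\chi_k\ge1/(12\sqrt n)$. If $n\le H$, these $k$ also satisfy $\gamma^k\ge5/6$. Hence
$$\sum_{0\le k\le n/6}\chi_k\ge\frac{\sqrt n}{72},\qquad\text{and}\qquad\sum_{0\le k\le n/6}\gamma^k\chi_k\ge\frac{\sqrt n}{90}\quad\text{if }n\le H. \tag{16}$$

### 5.2 THE TWO-DIAL SYSTEM

Take $n'=\max(1,\lfloor T_0/3\rfloor)$ and $n=\min(\lfloor K_0\rfloor,n')$. Since $K_0\le3T_0$,
$$n'\ge T_0/5,\qquad n\ge K_0/15,\qquad n\le n'\le t,\qquad n\le H .$$
An action is a pair of signs $(\alpha,\alpha')$, chosen with probability proportional to $e^{\theta(\alpha+\alpha')}$, at $\theta=0$. Thus $\zeta_s=\alpha_s+\alpha_s'$ and $\mathcal I=2t$.

The state consists of two independent dials. The first has length $n$ and is driven by $\alpha$. The second has length $n'$ and is driven by $\alpha'$; we write $\psi'_s$ and $\chi'_k$ for its output and correlations. The reward is either $(1+\psi_s\psi_s')/2$ or $(1+\psi_s)/2$. Both are functions of $X_{s+1}$, and both have $\bar r=1/2$.

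Two copies of the system which share their signs and resets agree once each dial has been reset. If $n'=1$, then $\tau=1$. Otherwise $\delta(3n')\le2e^{-3}<1/4$, so $\tau\le3n'\le\tau_0$.

After its first reset, the first dial has a symmetric distribution. The dials are independent from any fixed starting state, so $|\mathbf E V_k|\le\frac12(1-\frac1n)^k$ for $k\ge1$, with either reward. Thus $|h|\le(n-1)/2$ and $\Lambda\le n\le\Lambda_0$.

#### 5.2.1 Displacing the Best Constant

Let $R_s=(1+\psi_s\psi_s')/2$. Since $N=\sum_sV_sZ_s$,
$$b^*-\bar r=\frac{\mathbf E[N\sum_jw_j\zeta_j]}{2\sum_jw_j^2}=\frac{\sum_s\sum_{i,j\le s}\gamma^{s-i}w_j\,\mathbf E[V_s\zeta_i\zeta_j]}{2\sum_jw_j^2}.$$
The terms with $j>s$ vanish because $\zeta_j$ is conditionally centered. The dials are independent and their outputs are centered, so
$$\mathbf E[V_s\zeta_i\zeta_j]=\tfrac12\big(\chi_{s-i}\chi'_{s-j}+\chi'_{s-i}\chi_{s-j}\big).$$
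Every term is nonnegative, and $w_j\ge w_s$ for $j\le s$. Keep only the times $s>t/6$. By (2), their weights $w_s$ add up to at least $tH/3$. By (16),
$$b^*-\bar r\ge\frac1{4tH^2}\cdot\frac{tH}3\cdot\frac{\sqrt n}{90}\cdot\frac{\sqrt{n'}}{72}\ge c_1\frac{\sqrt{K_0T_0}}H .$$
This is the second inequality of part (c). By (2) and the first inequality in (10), it also gives
$$t^2\Delta_m\ge t^2\Delta_0\ge c_2K_0T_0\,\mathcal I. \tag{17}$$

#### 5.2.2 Using the Memory

If $M<8$, then $T_0+M\le9T_0$, and (17) completes the proof. Otherwise $t\ge8$, and we take $R_s=(1+\psi_s)/2$.

For $1\le i<j\le t$ with $j-i\le m$, the variables $\alpha_i'\zeta_j$ belong to $\mathcal B_m$. They are orthogonal, and each has squared norm 2. Expand $N=\frac12\sum_s\sum_{l\le s}\gamma^{s-l}\psi_s(\alpha_l+\alpha_l')$. The outputs $\psi_s$ are independent of the signs $\alpha'$, so only the products $\psi_s\alpha_l'\alpha_i'\alpha_j$ with $l=i$ and $s\ge j$ contribute. This gives
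$$\mathbf E[N\alpha_i'\zeta_j]=\tfrac12\gamma^{j-i}\sum_{k=0}^{t-j}\gamma^k\chi_k .$$
By (3) and Bessel's inequality,
$$t^2\Delta_m\ge\frac18\sum_j\Big(\sum_{k=1}^{\min(m,j-1)}\gamma^{2k}\Big)\Big(\sum_{k=0}^{t-j}\gamma^k\chi_k\Big)^2 .$$
There are at least $t/4$ indices with $t/4<j\le3t/4$. For each of them, the terms $k\le M/4$ make the first bracket at least $M/16$, and (16) makes the second at least $\sqrt n/90$. Hence $t^2\Delta_m\ge c_3K_0M\,\mathcal I$.

Use this reward when $M\ge T_0$, and the reward of section 5.2.1 otherwise. This proves the first inequality of part (c), and completes the proof of Theorem 1. ∎

## 6 CONCLUSION

We have replaced the limit theorem for the optimal constant baseline by a bound that is sharp, up to a universal factor, at every discount factor and run length. For long runs, the horizon needed for the average reward to be nearly the best constant is the geometric mean of $\Lambda$ and the mixing time.

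The average reward is also asymptotically optimal against every baseline whose memory is short compared with the horizon, including those which see the hidden state. At any policy with nonzero gradient, a memory comparable to the horizon removes a positive fraction of the variance, and Theorem 2 gives that fraction.

We have not optimized the numerical constants. Our results concern variance at a fixed policy. Baselines can affect the course of learning in other ways (Chung et al., 2021), and we have not tested the algorithm of section 4 experimentally.

## References

Baxter, J. and Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15.

Cheng, C.-A., Yan, X., and Boots, B. (2019). Trajectory-wise control variates for variance reduction in policy gradient methods. *Conference on Robot Learning*.

Chung, W., Thomas, V., Machado, M. C., and Le Roux, N. (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. arXiv:2008.13773.

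Cohen, J. E., Iwasa, Y., Rautu, G., Ruskai, M. B., Seneta, E., and Zbaganu, G. (1993). Relative entropy under mappings by stochastic matrices. *Linear Algebra and its Applications*, 179.

Dayan, P. (1990). Reinforcement comparison. *Proceedings of the 1990 Connectionist Models Summer School*.

Garsia, A. M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin.

Glynn, P. W. and Olvera-Cravioto, M. (2019). Likelihood ratio gradient estimation for steady-state parameters. arXiv:1707.02659.

Greensmith, E., Bartlett, P. L., and Baxter, J. (2004). Variance reduction techniques for gradient estimates in reinforcement learning. *Journal of Machine Learning Research*, 5:1471–1530.

Huang, J. and Jiang, N. (2020). From importance sampling to doubly robust policy gradient. arXiv:1910.09066.

Keane, R. and Gao, H. O. (2022). Variance reduction for score functions using optimal baselines. arXiv:2212.13587.

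Li, Y., Xu, J., Li, Z., et al. (2026). The optimal token baseline: Variance reduction for long-horizon LLM-RL. arXiv:2602.07078.

Sutton, R. S. (1984). *Temporal Credit Assignment in Reinforcement Learning*. PhD thesis, University of Massachusetts, Amherst.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. *Advances in Neural Information Processing Systems*, 12.

Tucker, G., Bhupatiraju, S., Gu, S., Turner, R. E., Ghahramani, Z., and Levine, S. (2018). The mirage of action-dependent baselines in reinforcement learning. arXiv:1802.10031.

Wang, T. and Plecháč, P. (2019). Steady state sensitivity analysis of continuous time Markov chains. arXiv:1804.00585.

Weaver, L. and Tao, N. (2001). The optimal reward baseline for gradient-based reinforcement learning. *Uncertainty in Artificial Intelligence*. arXiv:1301.2315.

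Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8.

Zhao, Z., Zhang, S., and Wang, K. (2026). Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766.
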